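\documentclass[10pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Short proofs for the dependence functions\\
associated with Chatterjee's rank correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limbach expressed Chatterjee's coefficient $\xi$ through two dependence
functions, $\phi$ and $\kappa$, and showed that their nearest-neighbor
estimators are strongly consistent. We give short, self-contained proofs of
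both results. The representation follows from two displayed computations.
Consistency, previously derived from a theorem of Fuchs that builds on the
work of Azadkia and Chatterjee, is reduced to two counting arguments on a
fixed nearest-neighbor graph. We need no concentration inequality and no
analysis of how the graph changes when a point is replaced. With uniform
tie-breaking, the proof covers every distribution of the predictor.
\end{abstract}

\section{Introduction}

Classical correlation coefficients respond to linear or monotone association.
Chatterjee's rank correlation \cite{chatterjee}, whose population version goes
back to Dette, Siburg and Stoimenov \cite{dss}, instead measures how close a
response $Y$ is to being a function of a predictor. For a predictor $\XX$ with
values in $\R^d$, Azadkia and Chatterjee \cite{ac} define it by
\begin{equation}\label{xi}
\xi(Y,\XX):=
\frac{\int_\R \Var\bigl(\PP(Y\ge y\mid\XX)\bigr)\dd\PP^Y(y)}
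     {\int_\R \Var\bigl(\mathbf 1_{\{Y\ge y\}}\bigr)\dd\PP^Y(y)}.
\end{equation}

Several authors study $\xi$ through the \emph{Markov product} $(Y,Y')$, which
consists of two independent draws from the conditional law of $Y$ given $\XX$;
see \cite{dgs,fuchs,limbach}. For a bounded Borel function $f$, write
$\bar f(\xx):=\E[f(Y)\mid\XX=\xx]$. The law of $(Y,Y')$ is determined by
\begin{equation}\label{product}
\E[f(Y)g(Y')]=\E[\bar f(\XX)\bar g(\XX)].
\end{equation}
As in \cite{limbach}, we always take $F_Y$ to be continuous. Then $V:=F_Y(Y)$
and $V':=F_Y(Y')$ are uniform on $[0,1]$, and we put $Z:=|V-V'|$.

\begin{theorem}[{\cite[Theorem 1.1]{limbach}}]\label{thm:rep}
If $F_Y$ is continuous, then
\[
\xi(Y,\XX)
=6\int_\R\PP(Y\ge y,\,Y'\ge y)\dd\PP^Y(y)-2
=3\int_0^1\PP(Z\le s)\dd s-2 .
\]
\end{theorem}

This identity led Limbach to the dependence functions
\[
\phi(t):=\PP(Z\le t),\qquad
\kappa(t):=1-3\int_0^t\bigl(1-\phi(s)\bigr)\dd s,\qquad t\in[0,1].
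\]
Geometrically, $\phi(t)$ is the mass that $(V,V')$ places on the band
$A_t:=\{(u,v)\in[0,1]^2:|u-v|\le t\}$. The main statistical result of
\cite{limbach}, stated there as Theorems 3.1--3.3, is that nearest-neighbor
ranks estimate $\phi$ and $\kappa$ with strong consistency. We prove both this
result and Theorem~\ref{thm:rep} from the definitions.

For Theorem~\ref{thm:rep} the gain is one of length, and we claim no new idea.
Its first equality, which \cite{limbach} quotes from the literature, is in
essence \cite[Theorem 4]{fuchs}; see also \cite[Proposition 8.2]{dgs}. For the
second we read the integral directly as an expected minimum, as is done for
the estimator in \cite{ac,hs}. The passage to complements, the change of
variables and the exchangeability argument of \cite{limbach} then become
unnecessary.

The larger simplification concerns consistency. The proof in \cite{limbach}
cites \cite[Theorem 7]{fuchs}, which adapts the method of
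\cite[Section 11]{ac}. That method has two parts. First, the expectation of
the statistic is shown to converge. This uses the convergence of a nearest
neighbor to its base point, a degree bound, an inequality of Stone's type
obtained by exchangeability, and Lusin's theorem. Second, the statistic is
shown to concentrate around its expectation. This uses the bounded differences
inequality, and so requires control of how the graph, with its tie-breaking,
changes when an observation is replaced.

We keep the degree bound and Lusin's theorem, but apply them to the realized
sample. They give a deterministic bound, \eqref{count} below, on the number of
edges along which a given function changes appreciably. This bound yields
almost sure convergence directly, so the predictors need no concentration
argument. The remaining randomness is that of the responses on a fixed graph,
and it is handled by counting the terms of a fourth moment.

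The ingredients have precedents. The degree bound is classical \cite{stone,bb},
and the fourth-moment argument is Cantelli's proof of the strong law. Averages
of products along nearest-neighbor edges are used to estimate residual
variances \cite{dfgw,dglw}. H\"ormann and Strenger \cite{hs} use the
conditional independence of disjoint edges to obtain convergence in
probability under a continuity assumption. Closest in outline is Majumdar
\cite{majumdar}, who pairs points on a circle with their successors and uses
Fourier test functions and McDiarmid's inequality conditionally on the
predictors. Chen, He and Chen \cite{chc} also condition on the graph, and
obtain strong consistency of a related coefficient under a degree bound at
distinct locations. We have not compared our argument with the proof in their
supplement.

Section~\ref{sec:functions} derives the basic properties of $\phi$ and
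$\kappa$, Section~\ref{sec:est} proves consistency, and the appendix proves
Theorem~\ref{thm:rep}. Besides basic measure theory, we use only the strong
law of large numbers and the Glivenko--Cantelli, Lusin, Weierstrass and
Portmanteau theorems.

\section{The dependence functions
\texorpdfstring{$\phi$ and $\kappa$}{phi and kappa}}\label{sec:functions}

Since $\int_0^t\PP(Z>s)\dd s=\E\min(Z,t)$, we have
\begin{equation}\label{kappa}
\kappa(t)=1-3\,\E\min(Z,t).
\end{equation}
Thus $\kappa$ is convex, non-increasing and $3$-Lipschitz, and
Theorem~\ref{thm:rep} gives $1\ge\kappa(t)\ge\kappa(1)=\xi(Y,\XX)\ge0$.
The two extreme cases follow quickly. They are not needed in
Section~\ref{sec:est}.

\begin{theorem}[{\cite[Theorems 2.1, 2.3, 2.5 and 2.6]{limbach}}]
\leavevmode
\begin{itemize}
\item[(i)] $Y$ and $\XX$ are independent $\iff$ $\phi(t)=2t-t^2$ for all $t$
$\iff$ $\kappa(1)=0$ $\iff$ $\kappa$ has a zero.
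\item[(ii)] $Y$ is a.s.\ a measurable function of $\XX$ $\iff$ $\phi(0)=1$
$\iff$ $\kappa(t)=1$ for some $t\in(0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Under independence, $V$ and $V'$ are independent by \eqref{product}, so
$1-\phi(t)=(1-t)^2$. This in turn gives $\kappa(1)=0$. If $\kappa$ has a zero,
then $\xi(Y,\XX)=0$. By \eqref{xi}, each Borel set $B$ then satisfies
\[
\PP(Y\ge y,\,\XX\in B)=\PP(Y\ge y)\,\PP(\XX\in B)
\]
for $\PP^Y$-almost every $y$. Both sides are continuous in $y$, so they agree
on the support of $\PP^Y$. They are constant on each interval outside the
support, so they agree everywhere. This is independence.

(ii) By \eqref{kappa}, each of the last two conditions says that $Z=0$ a.s.
By \eqref{product}, $\E Z^2=2\,\E\bigl[(V-\E[V\mid\XX])^2\bigr]$. Hence $Z=0$
a.s.\ exactly when $V$ is a.s.\ a measurable function of $\XX$. The same then
holds for $Y$, because $V=F_Y(Y)$ and $Y=F_Y^{-1}(V)$ a.s., where $F_Y^{-1}$
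is the quantile function.
\end{proof}

\section{Estimation}\label{sec:est}

Let $(Y_i,\XX_i)_{i\ge1}$ be independent copies of $(Y,\XX)$. In the sample of
size $n\ge2$, write $R_i$ for the rank of $Y_i$; ties among the responses have
probability zero. Choose $N(i)\ne i$ to minimize the Euclidean distance
$\|\XX_i-\XX_{N(i)}\|$. The choice may depend measurably on
$\XX_1,\dots,\XX_n$ and on auxiliary randomness independent of the data. We
assume one of the following:
\begin{itemize}
\item[(A)] the law of $\XX$ has no atoms;
\item[(B)] the law of $\XX$ is arbitrary, and ties are broken uniformly at
random, independently for each $i$.
\end{itemize}
Case (A) already contains the setting of \cite[Section 3]{limbach}, which
inherits from \cite[Theorem 7]{fuchs} the assumption that all marginals are
continuous. Define
\[
\mu_n:=\frac1n\sum_{i=1}^n
\delta_{\left(\frac{R_i}{n+1},\,\frac{R_{N(i)}}{n+1}\right)},\qquad
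\hat\phi_n(t):=\mu_n(A_t),\qquad
\hat\kappa_n(t):=1-3\int_0^t\bigl(1-\hat\phi_n(s)\bigr)\dd s .
\]
Integrating each indicator gives the explicit form
$\hat\kappa_n(t)=1-3t+\frac3n\sum_i\bigl(t-\frac{|R_i-R_{N(i)}|}{n+1}\bigr)_+$.

\begin{theorem}\label{thm:est}
Let $F_Y$ be continuous and assume {\rm(A)} or {\rm(B)}. With probability one,
$\mu_n$ converges weakly to the law of $(V,V')$, and
\begin{itemize}
\item[(i)] $\hat\phi_n(t)\to\phi(t)$ for all $t\in[0,1]$ with $\PP(Z=t)=0$;
\item[(ii)] $\int_0^1|\hat\phi_n(t)-\phi(t)|\dd t\to0$;
\item[(iii)] $\sup_{t\in[0,1]}|\hat\kappa_n(t)-\kappa(t)|\to0$.
\end{itemize}
\end{theorem}

We call $e_i:=\{i,N(i)\}$ the $i$th edge, and always count edges by their
indices. The geometry of $\R^d$ enters through the classical degree bound.

\begin{lem}\label{lem:degree}
For each $j$, at most $3^d$ indices $i$ satisfy $N(i)=j$ and $\XX_i\ne\XX_j$.
\end{lem}

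\begin{proof}
If $i\ne k$ are two such indices, then $\XX_i\XX_k$ is a longest side of the
(possibly degenerate) triangle $\XX_i\XX_j\XX_k$. The angle at $\XX_j$ is
therefore at least $\pi/3$. So the unit vectors
$(\XX_i-\XX_j)/\|\XX_i-\XX_j\|$ are at mutual distance at least $1$. The open
balls of radius $1/2$ around them are disjoint and lie in a ball of radius
$3/2$. Comparing volumes gives the bound.
\end{proof}

Next we show that a measurable function is nearly constant along most edges.

\begin{lem}\label{lem:edges}
For every Borel function $h:\R^d\to[0,1]$,
\[
\frac1n\sum_{i=1}^n\bigl|h(\XX_i)-h(\XX_{N(i)})\bigr|\xrightarrow{a.s.}0 .
\]
\end{lem}

\begin{proof}
Fix $\varepsilon>0$. By Lusin's theorem there is a compact set $K$ such that
$\PP(\XX\notin K)<\varepsilon$ and $h|_K$ is continuous. Choose $\delta>0$
such that $|h(\xx)-h(\xx')|\le\varepsilon$ whenever $\xx,\xx'\in K$ and
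$\|\xx-\xx'\|<\delta$. Cover $K$ by finitely many, say $M$, sets of diameter
less than $\delta$.

Call $e_i$ \emph{bad} if $|h(\XX_i)-h(\XX_{N(i)})|>\varepsilon$. A bad edge
joins distinct locations, so by Lemma~\ref{lem:degree} each observation lies
on at most $1+3^d$ bad edges. If a bad edge $e_i$ has both endpoints in $K$,
its length is at least $\delta$, so $\XX_i$ is the only observation in its
covering set. Hence
\begin{equation}\label{count}
\#\{i\le n: e_i\text{ is bad}\}\le M+(1+3^d)\,\#\{j\le n:\XX_j\notin K\}.
\end{equation}
By the strong law, the average in the lemma has upper limit at most
$\varepsilon+(1+3^d)\varepsilon$ a.s. Let $\varepsilon\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Fix integers $p,q\ge0$, put $f:=F_Y^p$ and $g:=F_Y^q$, and take versions of
$\bar f,\bar g$ with values in $[0,1]$. Write $a_n\approx b_n$ if
$a_n-b_n\to0$ a.s. We claim that
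\begin{equation}\label{chain}
\begin{aligned}
\int u^pv^q\dd\mu_n(u,v)
&\approx\frac1n\sum_{i=1}^n f(Y_i)\,g(Y_{N(i)})
 \approx\frac1n\sum_{i=1}^n\bar f(\XX_i)\,\bar g(\XX_{N(i)})\\
&\approx\frac1n\sum_{i=1}^n\bar f(\XX_i)\,\bar g(\XX_i)
 \approx\E\bigl[V^p(V')^q\bigr].
\end{aligned}
\end{equation}
The first step holds because $\max_i|R_i/(n+1)-F_Y(Y_i)|\to0$ a.s., by the
Glivenko--Cantelli theorem. The third is Lemma~\ref{lem:edges} with
$h=\bar g$. The fourth is the strong law together with \eqref{product}.

For the second step, condition on $\XX_1,\dots,\XX_n$ and $N$. The graph is
now fixed, and the $Y_i$ are independent with laws $\PP^{Y\mid\XX=\XX_i}$.
Since $N(i)\ne i$, the variable
\[
W_i:=f(Y_i)\,g(Y_{N(i)})-\bar f(\XX_i)\,\bar g(\XX_{N(i)})\in[-1,1]
\]
has conditional mean zero. It depends only on the two responses on $e_i$. So
$W_iW_jW_kW_l$ has conditional mean zero unless each of $e_i,e_j,e_k,e_l$
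meets one of the other three. In that case, either the four edges split into
two intersecting pairs, or one of them meets all the others. With
$L_n:=\max_i\#\{j:e_j\cap e_i\ne\emptyset\}\le n$, there are at most
$3(nL_n)^2+4nL_n^3\le7n^2L_n^2$ such quadruples. Taking expectations,
\begin{equation}\label{fourth}
\E\biggl[\Bigl(\frac1n\sum_{i=1}^nW_i\Bigr)^4\biggr]\le\frac{7\,\E L_n^2}{n^2}.
\end{equation}
In case (A) the predictors are a.s.\ distinct, so $L_n\le2(1+3^d)$ by
Lemma~\ref{lem:degree}. In case (B) we have $\E L_n^2=O(\sqrt n)$, as shown in
the last paragraph. In both cases \eqref{fourth} is summable in $n$. Hence
$\frac1n\sum_iW_i\to0$ a.s., which proves \eqref{chain}.

There are countably many pairs $(p,q)$, and polynomials are dense in
$C([0,1]^2)$. So, on one event of probability one, $\mu_n$ converges weakly to
the law of $(V,V')$. On this event, (i) follows from the Portmanteau theorem,
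as $\partial A_t\subset\{|u-v|=t\}$. Only countably many $t$ are excluded in
(i), so bounded convergence gives (ii). The supremum in (iii) is at most three
times the integral in (ii).

It remains to bound $\E L_n^2$ in case (B). Let
$B_j:=\#\{i:N(i)=j,\ \XX_i=\XX_j\}$, so that $L_n\le2(1+3^d+\max_jB_j)$. Given
the predictors, $B_j$ is binomial with parameters $(m,1/m)$ if exactly $m\ge1$
other predictors equal $\XX_j$, and it is zero if there are none. Since
$(1+1/m)^m\le\mathrm e$, we get $\E\,2^{B_j}\le\mathrm e$, so $\E B_j^4$ is
bounded by an absolute constant. Therefore
$\E\max_jB_j^2\le(\sum_j\E B_j^4)^{1/2}=O(\sqrt n)$.
\end{proof}

\begin{remark}
If $\XX$ has atoms, some condition on tie-breaking is necessary. Suppose that
$\XX$ is constant and the smallest admissible index is always chosen. Then
$N(i)=1$ for all $i\ge2$, so $\hat\kappa_n(1)$ converges a.s.\ to the
nonconstant random variable $1-3\int_0^1|u-F_Y(Y_1)|\dd u$, whereas
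$\kappa(1)=0$.
\end{remark}

\section*{Conclusion}

Both results rest on the product formula \eqref{product}. Applied to
indicators, it gives the representation of $\xi$. Its sample version
\eqref{chain} gives the consistency of $\hat\phi_n$ and $\hat\kappa_n$, as well
as the weak convergence that \cite{limbach} imports from \cite{fuchs}. The
sample version needs only the counts \eqref{count} and \eqref{fourth}. We do
not recover the exponential tail bound of \cite{ac}, which strong consistency
does not require.

\appendix
\section{Proof of Theorem~\ref{thm:rep}}

\begin{proof}
Under $\PP^Y$, the function $G(y):=\PP(Y\ge y)$ is uniform on $[0,1]$. So
$\int G^2\dd\PP^Y=\frac13$, and the denominator in \eqref{xi} equals
$\int G(1-G)\dd\PP^Y=\frac16$. By \eqref{product},
\[
J:=\int_\R\PP(Y\ge y,\,Y'\ge y)\dd\PP^Y(y)
=\int_\R\Bigl(\Var\bigl(\PP(Y\ge y\mid\XX)\bigr)+G(y)^2\Bigr)\dd\PP^Y(y)
=\frac{\xi(Y,\XX)}6+\frac13 .
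\]
This is the first equality. Integrating over $y$ first instead gives the second:
\[
2J=2\,\E\min(V,V')=\E[V+V'-Z]=1-\E Z=\int_0^1\PP(Z\le s)\dd s. \qedhere
\]
\end{proof}

\end{document}
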